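# Truthful ε-fractional core stability in Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Hedonic Game (HG), $n$ agents must be partitioned into coalitions according to their preferences. Since the core is often empty, Fioravanti, Flammini, Kodric and Varricchio proposed to settle for an $\varepsilon$-fractional core-stable partition, one blocked by less than an $\varepsilon$-fraction of all coalitions. Their algorithms take the reported preferences at face value. We ask how much stability survives when agents can lie, alone or in groups.

For arbitrary HGs, we show that a lottery over group-strategyproof mechanisms can return such a partition with confidence $1-\delta$ if and only if, up to constant factors, $n\ge \frac{\ln(1/\varepsilon)\ln(1/\delta)}{\varepsilon\delta}$. The best expected fraction of blocking coalitions is $\Theta(1/\sqrt n)$. Both bounds are attained by a random dictatorship restricted to a few sampled coalitions. In contrast, strategyproof mechanisms that are deterministic, or individually rational, leave a constant fraction of coalitions blocking. For anonymous HGs, we give a group-strategyproof and individually rational mechanism with $\varepsilon=2^{-\Omega(n^{1/3})}$, and we prove that the cube root is optimal even without incentive constraints.

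## 1 Introduction

Hedonic Games [2] describe the formation of groups among agents who care only about the members of their own group. Their central solution concept is the core: no set of agents should be able to leave together and all be better off. This requirement often cannot be met. Fioravanti et al. [5] therefore introduced *$\varepsilon$-fractional core stability* ($\varepsilon$-FC), which tolerates a small fraction of blocking coalitions. They obtained $\varepsilon=2^{-\Omega(n^{1/3})}$ for simple fractional and for anonymous HGs. Their guarantees hold with arbitrarily high confidence even when valuations are learned from samples.

The valuations, however, come from the agents. Agents who can coordinate to abandon a partition can also coordinate to misreport before it is chosen. It is therefore natural to ask for a mechanism that no group can manipulate and whose outcome few groups can block. For the exact core, combining incentives with stability requires strong restrictions on preferences or on feasible coalitions [12, 15]. To our knowledge, the question has not been considered for the fractional core.

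Two attempts show the difficulty. If a random agent may form her favorite coalition, nobody gains by lying, but she may choose one that everyone else dislikes. If she must choose from a very short random list, such an eccentric choice is unlikely to be available, but so is a good one. We prove that balancing these two risks is optimal among all lotteries over group-strategyproof mechanisms.

**Our Contribution.** Our main result, Theorem 5.1, makes no assumption on preferences. It determines, up to a constant factor, how many agents are needed to obtain an $\varepsilon$-FC partition with confidence $1-\delta$ from a universally group-strategyproof mechanism. In particular, confidence cannot be amplified. For any fixed small $\varepsilon$, the worst-case failure probability is $\Omega(1/n)$, whatever the number of samples or the running time.

The table gives the best expected fraction of blocking coalitions that can be guaranteed in each setting we study.

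| Games | Mechanisms | Best guarantee |
|---|---|---|
| arbitrary | deterministic, strategyproof | between $1/4-o(1)$ and $1/2$ |
| arbitrary | randomized, SD-strategyproof, individually rational | at least $1/4-o(1)$ |
| arbitrary | universally group-strategyproof | $\Theta(n^{-1/2})$ |
| anonymous | universally group-strategyproof, individually rational | $2^{-\Theta(n^{1/3})}$ |
| anonymous | unrestricted | $2^{-\Theta(n^{1/3})}$ |

The main lower bound rests on a theorem of Gibbard–Satterthwaite type, Theorem 5.3. On a suitable domain, a group-strategyproof mechanism selects its majority coalition from a shortlist. The shortlist is determined by agents who belong to none of its coalitions, and if it has three or more entries, a dictator chooses among them.

The last two rows also address two points left open in [5]. The exponent $n^{1/3}$ obtained there for anonymous HGs has the optimal order, and individual rationality can be added without changing that order.

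## 2 Related Work

**Fractional core and PAC stabilizability.** Measuring stability against a random coalition goes back, for HGs, to Sliwinski and Zick [14]. Bounded distributions were brought into this setting in [4], and the $\varepsilon$-fractional core was defined in [5]. Under the uniform distribution, the impossibility results of [5] concern only $\varepsilon$ of order $2^{-n}$. These papers treat specific classes of games and do not consider misreporting. We borrow from [5] the idea of certifying stability through many *green* agents, who are unlikely to join a deviation.

**Strategyproof coalition formation.** Rodríguez-Álvarez [12] characterized the strategyproof, individually rational, non-bossy and flexible rules on separable domains. Takamiya [15] related strategyproofness and coalitional unanimity to uniqueness of the strict core. Flammini et al. [6] studied strategyproof approximation of social welfare.

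The closest question to ours is that of Kuwahara and Sugano [11]. They determine the least worst-case number of blocking pairs of a deterministic, weakly group-strategyproof mechanism for two-sided matching. In balanced markets, about half of all pairs block. We use the same incentive notion for coalitions of any size, and find that randomization makes the blocking fraction vanish.

**Techniques from mechanism design.** The theorems of Gibbard [7, 8] and Satterthwaite [13] do not apply directly here. An agent is indifferent among all partitions that give her the same coalition, so she may change the outcome of others at no cost to herself. We allow such *bossy* mechanisms, and analyze them through option sets in the manner of Barberà and Peleg [3]. Random dictatorship and the locality property used in Section 4.3 appear in [8]. Consulting a random set of agents who have no stake in the outcome, as we do in Section 6, is a standard device in auctions [9] and impartial selection [1].

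## 3 Preliminaries

### 3.1 Hedonic Games and the ε-fractional core

Let $N=[n]$ be the set of agents. A coalition is a non-empty subset of $N$. Each agent $i$ has a real valuation $v_i(C)$ for every coalition $C\ni i$. For a partition $\pi$, we write $v_i(\pi)$ for her valuation of her own part. The partition is *individually rational* (IR) if $v_i(\pi)\ge v_i(\{i\})$ for all $i$. A game is *anonymous* if $v_i(C)$ depends only on $s=|C|$, in which case we write $v_i(s)$.

A coalition $C$ *blocks* $\pi$ if $v_i(C)>v_i(\pi)$ for all $i\in C$. For a distribution $\mathcal D$ on $2^N$, let
$$\beta_{\mathcal D}(\pi)=\Pr_{C\sim\mathcal D}[C\text{ blocks }\pi].$$
We drop the subscript for the uniform distribution. A partition is $\varepsilon$-FC if $\beta(\pi)<\varepsilon$.

A distribution is *$\lambda$-bounded* if the probabilities of any two sets differ by a factor of at most $\lambda$. Every event then has probability within a factor $\lambda$ of its uniform probability. Moreover, pairing each set $C\not\ni i$ with $C\cup\{i\}$ shows that $\Pr_{\mathcal D}[i\in C]\ge 1/(\lambda+1)$.

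We use the Chernoff, Hoeffding and Bernstein inequalities in their standard forms [10].

### 3.2 Mechanisms and incentives

A deterministic mechanism maps reported valuations to a partition.

**Definition 3.1.** A deterministic mechanism is *group-strategyproof* (GSP) if no non-empty group can make all its members strictly better off by misreporting. It is *strategyproof* (SP) if this holds for groups of size one. A randomized mechanism is *universally GSP* if it is a fixed probability distribution over deterministic GSP mechanisms.

This is the notion often called weak group-strategyproofness.

A randomized mechanism is *SD-strategyproof* if, for every agent $i$, every threshold $x$ and all reports of the others, reporting truthfully maximizes $\Pr[v_i(\pi)\ge x]$. Every distribution over SP mechanisms has this property. A mechanism is IR if its outcome is always IR for the reported valuations.

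### 3.3 Large coalitions and regular profiles

Our lower bounds for arbitrary HGs use only strict rankings, each represented by one fixed valuation function.

Call a coalition *large* if it has at least $n/2+1$ members, and *small* otherwise. There are $(1/2-o(1))2^n$ large coalitions, and any two of them share at least two agents. A partition thus has at most one large part, which we call its *winner*.

A ranking is *regular* if it places all large coalitions above all small ones, and lists the small ones in an order fixed once and for all. A profile $R=(R_1,\dots,R_n)$ is regular if all its rankings are. At a regular profile with winner $B$, a large coalition $C$ blocks exactly when every agent in $B\cap C$ prefers $C$ to $B$. If there is no winner, every large coalition blocks.

## 4 Impossibility results

This section shows that, in arbitrary HGs, a vanishing blocking fraction requires both using randomization and giving up individual rationality. We begin with two lemmas that will also be needed in Section 5.

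### 4.1 Objections to a winner

Fix a deterministic SP mechanism and consider only regular profiles. Let $f(R)$ be the winner at $R$, with $f(R)=\emptyset$ if there is none.

Given the other agents' rankings, the *menu* $O_i$ of agent $i$ is the set of winners containing $i$ that she can obtain by a regular report. By strategyproofness, if $O_i\neq\emptyset$ then $f(R)$ is her favorite element of $O_i$. This has three consequences.

* **(M1)** Whether $i\in f(R)$ does not depend on $R_i$.
* **(M2)** If a member of the winner changes her ranking without placing any new coalition above the winner, the winner stays the same.
* **(M3)** If a change of $R_i$ replaces the winner $C$ by $D\ne C$, and $i$ belongs to one of them, then she belongs to both and has reversed their order.

Take a profile with a winner $B$, and keep the rankings of the agents outside $B$ fixed. A *complaint* is a pair $(i,C)$ such that $i\in B\cap C$ and $i$ ranks the large coalition $C$ above $B$.

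Apply (M2) to one member of $B$ at a time. It shows that if $B$ wins under some set of complaints, then it wins at every profile whose complaints form a subset of that set. Call an inclusion-minimal set of complaints under which $B$ loses an *objection*. Objections are non-empty, and $B$ wins exactly when the complaints contain no objection.

We will repeatedly use the following test. It follows by letting $i$ rank $C$ first and $B$ second.

* **(M4)** Let $C\neq B$ be large and $i\in B\cap C$. Fix the other rankings, and suppose that $B$ wins when $i$ makes no complaint. Then $C\in O_i$ if and only if $B$ loses when $(i,C)$ is her only complaint.

**Lemma 4.1.** *Every objection has the form $T\times\{C\}$ for a single coalition $C$.*

*Proof.* Let $R$ be a profile whose complaints are exactly the objection, and let $(i,C)$ be one of them. If $i$ moves $C$ just below $B$, then $B$ wins by minimality. Hence $B\in O_i$, and no coalition other than $C$ that she ranks above $B$ lies in $O_i$. Since $B$ loses at $R$, we get $f(R)=C$. So $C$ is the same for all the complaints. ∎

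We call $C$ the *target* of the objection. The *shortlist* $M(R)$ consists of $B=f(R)$ and all targets. It depends only on $B$ and on the rankings of the agents outside $B$.

**Lemma 4.2.** *Let $T\times\{C\}$ and $T'\times\{D\}$ be objections with $C\ne D$. Then one of the following holds:*

*(a) $T=T'=\{i\}$ for some agent $i$;*

*(b) $T\cap D=T'\cap C=\emptyset$.*

*If the mechanism is GSP, then (a) holds.*

*Proof.* By Lemma 4.1 and minimality, $B$ wins whenever the only complaints are those of a proper subset of $T$ about $C$ and of a proper subset of $T'$ about $D$.

*Case 1: some agent $i$ lies in $T\cap T'$.* Suppose that (a) fails. By symmetry, we may assume that there is $j\in T\setminus\{i\}$. Let the agents of $T$ complain about $C$ and those of $T'$ about $D$, with no other complaints. Let $i$ rank $C$ above $D$. If $j\in T'$, let $j$ rank $D$ above $C$. By (M4) we have $C\in O_i$, so $C$ wins.

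Now let $j$ move $C$ just below $B$. By (M4), the new menu of $i$ contains $D$ but not $C$, so $D$ wins. By (M3), agent $j$ belongs to $D$ and has reversed the order of $C$ and $D$. But if $j\in T'$, she ranks $D$ above $C$ both times, and otherwise she ranks $C$ above $D$ both times. This contradiction proves (a).

*Case 2: $T\cap T'=\emptyset$.* Take any $i\in T$ and $j\in T'$. Let the other agents of $T$ complain about $C$ and the other agents of $T'$ about $D$, with no other complaints. Let the ranking of $i$ begin with $B,C$ and that of $j$ with $B,D$. Then $B$ wins. By (M4), if only $i$ swaps her first two entries then $C$ wins, and if only $j$ swaps then $D$ wins. Let $R^*$ be the profile where both swap.

Suppose that $j\in C$. Her swap places nothing new above $C$, so $f(R^*)=C$ by (M2). Then, once $j$ has swapped, the swap of $i$ changes the winner from $D$ to $C$ without reversing their order. This contradicts (M3). Hence $j\notin C$, and symmetrically $i\notin D$. This proves (b).

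Finally, by (M1), neither $i$ nor $j$ belongs to $f(R^*)$. At $R^*$ both are therefore in small coalitions, and by undoing their swaps together they both obtain $B$. So Case 2 cannot occur for a GSP mechanism. ∎

### 4.2 Deterministic mechanisms

A fixed dictator who forms her favorite coalition never blocks, which gives $\beta\le 1/2$. Without randomization, this can be improved by at most a factor of about two.

**Proposition 4.3.** *For every deterministic SP mechanism, there is an HG on which its outcome satisfies $\beta\ge 1/4-o(1)$.*

*Proof.* Take any regular profile. If there is no winner, then $\beta\ge1/2-o(1)$. Otherwise, let $B$ be the winner and $M$ the shortlist. Let each member of $B$ rank the large coalitions outside $M$ above $B$, and the targets below $B$. No complaint concerns a target, so $B$ still wins, and every large coalition outside $M$ blocks. It remains to show that $|M|\le(1/4+o(1))2^n$.

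For each target $C$, choose an objection $T_C\times\{C\}$ and an agent $a(C)\in T_C$. Let $Q$ be the set of chosen agents, and let $r=|Q|$. Each target $D$ contains $a(D)$. If $a(C)\ne a(D)$, alternative (a) of Lemma 4.2 fails, so $a(C)\notin D$. Every target thus contains exactly one agent of $Q$.

A fraction $r2^{-r}$ of all sets have this property, which is at most $1/4$ when $r\ge4$. When $r\le3$, the sets that have the property and are also large form a fraction $r2^{-r}(1/2+o(1))\le1/4+o(1)$. ∎

### 4.3 Individually rational mechanisms

**Proposition 4.4.** *For every randomized mechanism that is SD-strategyproof and IR, there is an HG on which $\mathbb E[\beta]\ge 1/4-o(1)$.*

*Proof.* Let $p_B$ be the probability that the large coalition $B$ forms. Suppose that a set of coalitions is an initial segment of two rankings of agent $i$. Applying SD-strategyproofness in both directions, her probability of receiving a coalition in that set is the same under both reports. Two facts follow.

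1. For $i\in B$, the probability $p_B$ depends on $R_i$ only through the set of coalitions that she ranks above $B$.
2. If $i$ swaps two adjacent coalitions $B$ and $C$, then $p_B+p_C$ does not change.

We claim that, for large $B$ and $C$, such a swap changes neither $p_B$ nor $p_C$. Choose $j\in (B\cap C)\setminus\{i\}$, and assume by symmetry that $j$ ranks $B$ above $C$. Let $j$ move $C$ to the very bottom of her ranking. By fact 1, this does not affect $p_B$, either before or after the swap of $i$. By IR, we now have $p_C=0$ both before and after the swap. Fact 2 then shows that the swap preserves $p_B$. It therefore preserves $p_B$ at the original profile too, and hence also $p_C$.

Any two regular rankings are connected by adjacent swaps of large coalitions. So, on regular profiles, $p_B$ does not depend on the ranking of any member of $B$.

Give each large coalition an independent uniform score $u(B)\in[0,1]$, and let all agents use the regular ranking by decreasing score. The rankings of the agents outside $B$ are independent of $u(B)$, and so is $p_B$. Counting the absence of a winner as score $0$, the expected score of the winner is $\sum_B\mathbb E[p_B]/2\le1/2$.

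Every large coalition with a higher score than the winner blocks. By the Glivenko–Cantelli theorem, with probability $1-o(1)$ the fraction of large coalitions with score above $y$ is $1-y\pm o(1)$, uniformly in $y$. Thus $\mathbb E[\beta]\ge1/4-o(1)$ on this random game, and hence on some fixed game. ∎

## 5 General Hedonic Games

In this section we determine what universally GSP mechanisms can guarantee on unrestricted preferences. Let
$$n^*(\varepsilon,\delta)=\frac{\ln(1/\varepsilon)\,\ln(1/\delta)}{\varepsilon\,\delta}.$$

**Theorem 5.1.** *There is an absolute constant $n_0$ such that the following hold for all $n\ge n_0$ and all $\varepsilon,\delta\in(0,1/100]$.*

*(i) If $n\ge256\,n^*(\varepsilon,\delta)$, some universally GSP mechanism returns an $\varepsilon$-FC partition with probability at least $1-\delta$ on every HG. It uses only $O(\varepsilon^{-1}\ln(1/\delta))$ sampled coalitions.*

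*(ii) If $n\le n^*(\varepsilon,\delta)/128$, no universally GSP mechanism has this guarantee, even with access to the complete reported preferences.*

*(iii) The least worst-case value of $\mathbb E[\beta]$ over universally GSP mechanisms is $\Theta(n^{-1/2})$.*

Incentives are responsible for these limits. Indeed, part (i) with $\delta=1/100$ implies that a partition with $\beta=O(\ln n/n)$ always exists, and an unconstrained mechanism could return it with certainty.

We first analyze the mechanism. We then describe all GSP mechanisms on regular profiles, and finally construct a random game that is hard for each of them.

### 5.1 Computing an ε-fractional core-stable partition truthfully

The mechanism works for any $\lambda$-bounded distribution. With $m$ options, most agents share their favorite with roughly $n/m$ others or more. A random dictator therefore speaks for many agents, and a random coalition is likely to contain one of them who refuses to deviate.

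> **Mechanism 1: Sampled dictatorship**
>
> 1. Draw $S_1,\dots,S_m\sim\mathcal D$ and a uniform agent $d$, all independently.
> 2. If $d$ belongs to some $S_j$, form her favorite such coalition, breaking ties by index.
> 3. Leave all remaining agents in singletons.

**Proposition 5.2.** *Mechanism 1 is universally GSP. If $\mathcal D$ is $\lambda$-bounded, then on every HG:*

*(a) $\mathbb E[\beta_{\mathcal D}]\le e^{-m/(\lambda+1)}+3\lambda m/n+4/(m+1)$;*

*(b) if $0<\varepsilon\le1/\lambda$, $0<\delta<1$, $m=\lceil(8/\varepsilon)\ln(2/\delta)\rceil$ and $n\ge16m\ln(4\lambda/\varepsilon)/\delta$, then $\beta_{\mathcal D}<\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Fix the sample and $d$. Agent $d$ receives her best possible outcome, so she belongs to no group whose members all gain. The other agents cannot change the outcome. This proves the incentive claim.

For a given sample, let $W_j$ be the set of agents who would choose index $j$, and let $W_0$ be the set of agents in no sampled coalition. Put $v_i(C)=-\infty$ for $i\notin C$, and define
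$$G_i(z)=\Pr_{C\sim\mathcal D}[v_i(C)>z],\qquad \tau_i=G_i\big(\max_j v_i(S_j)\big).$$
Let $x\in[0,1]$. The event $\tau_i>x$ requires $G_i(v_i(S_j))>x$ for every $j$. Each of these independent events is either impossible or has probability $1-G_i(z)<1-x$, where $z$ is the largest value of $v_i$ with $G_i(z)>x$. Hence
$$\Pr[\tau_i>x]\le(1-x)^m\qquad\text{and}\qquad\mathbb E[\tau_i]\le\frac1{m+1}.\tag{1}$$

Suppose that $S_j$ is formed, and let $W\subseteq W_j$ be non-empty. By Hoeffding's inequality, $|C\cap W|<|W|/4$ has $\mathcal D$-probability at most $\lambda e^{-|W|/8}$. Any other blocking coalition $C$ contains at least $|W|/4$ agents of $W$ who prefer $C$ to $S_j$. The expected number of such agents is $\sum_{i\in W}\tau_i$, so Markov's inequality gives
$$\beta_{\mathcal D}\le\lambda e^{-|W|/8}+\frac4{|W|}\sum_{i\in W}\tau_i.\tag{2}$$

(a) Index $j$ is chosen with probability $|W_j|/n$. Apply (2) with $W=W_j$ and average over $d$ and the sample. The claim follows from (1), from $we^{-w/8}\le3$, and from $\Pr[d\in W_0]\le e^{-m/(\lambda+1)}$.

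(b) Call $i$ *green* if $\tau_i\le\varepsilon/8$. Agents in $W_0$ are not green, since they have $\tau_i\ge1/(\lambda+1)$. By (1), the dictator is green with probability at least $1-\delta/2$.

Let $t=8\ln(4\lambda/\varepsilon)$. At most $mt\le\delta n/2$ green agents lie in sets $W_j$ that have fewer than $t$ green members. So, with probability at least $1-\delta$, the dictator's set has at least $t$ green members. Taking them as $W$ in (2) gives $\beta_{\mathcal D}\le\varepsilon/4+\varepsilon/2<\varepsilon$. ∎

### 5.2 The structure of group-strategyproof mechanisms

One might hope to improve Mechanism 1 by letting other agents remove bad coalitions from the dictator's list. The next theorem shows that the list can be determined only by agents who belong to none of its coalitions.

**Theorem 5.3.** *For every deterministic GSP mechanism, the regular profiles that have a winner can be partitioned into cells. Each cell comes with a family $M$ of large coalitions such that:*

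*(i) the cell consists of all regular profiles in which the agents outside $\bigcup M$ have certain prescribed rankings;*

*(ii) throughout the cell, the winner belongs to $M$;*

*(iii) if $|M|\ge3$, there is an agent $d\in\bigcap M$ such that, throughout the cell, the winner is her favorite in $M$.*

*Proof.* Let $R$ have winner $B$.

*Menus.* Let $i\in B$ and $C\in O_i\setminus\{B\}$. By (M4), the complaint $(i,C)$ belongs to an objection. Hence $O_i\subseteq M(R)$.

If $|M(R)|\ge3$, there are at least two targets. By Lemma 4.2, all objections then have the form $\{(d,C)\}$ for one agent $d=d(R)$, who thus belongs to every coalition of $M(R)$. By (M4), we have $O_d=M(R)$, and $O_i=\{B\}$ for all other $i\in B$.

In all cases, therefore, a member of $B$ whose menu has at least two elements has menu exactly $M(R)$. If $|M(R)|\ge3$, she is $d(R)$.

*Moves.* A *move* is a change of ranking by one member of the current winner. Moves are reversible by (M1). We define the cells as the classes of profiles connected by moves.

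Consider a move by $i$ from $R$ to $R'$. If the winner stays the same, so do the objections. If the winner changes, then the menu $O_i$, which is the same at both profiles, has at least two elements. In that case $M(R)=O_i=M(R')$, and $d(R)=i=d(R')$ if this family has at least three elements. So $M$, and $d$ when it is defined, are constant on each cell. This proves (ii) and (iii).

*Shape of a cell.* Only agents in $\bigcup M$ can ever move. It remains to show that, from any profile of the cell, an arbitrary change of ranking by any one agent $j\in\bigcup M$ stays in the cell.

If $j$ belongs to the current winner, the change is a move. Otherwise $j\in C$ for some objection $T\times\{C\}$. The agents of $T$ belong to every coalition of $M$, because either $|M|=2$ or $T=\{d\}$. They can therefore move at every profile of the cell.

Let them, one at a time, rank $C$ first. Then $C$ wins: if $|M|\ge3$ this follows from (iii), and if $|M|=2$ the other coalition now faces an objection. Agent $j$ can now make her change as a move. Afterwards the agents of $T$ restore their rankings, again by moves. This proves (i). ∎

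Only manipulations by one or two agents were used. The lower bounds below therefore hold for all lotteries over mechanisms that resist groups of size at most two.

### 5.3 A hard random game

Fix an integer $k$ with $1\le k\le\log_2n$. Each large coalition $C$ receives a *label*, consisting of a uniform score $u(C)\in[0,1]$ and a uniform $k$-element set $F(C)\subseteq N$. All these choices are independent.

Agent $i$ is a *fan* of $C$ if $i\in C\cap F(C)$ and $u(C)\le1/2$. Her regular ranking lists first the coalitions of which she is a fan, and then the other large coalitions, each group by decreasing score. So the agents agree on quality, except that each bad coalition may have a few admirers.

Fix a deterministic GSP mechanism. Let $y$ be the score of its winner, with $y=0$ if there is none.

**Lemma 5.4.** *For large $n$, with probability at least $1-2^{-n}$, both of the following hold:*
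$$y\le\tfrac12\ \Rightarrow\ \beta\ge\frac{2^{-k}}6,\qquad\qquad \tfrac12<y\le1-\tfrac1n\ \Rightarrow\ \beta\ge\frac{1-y}3.$$

*Proof.* A large coalition blocks if its score exceeds $y$ and it contains no fan of the winner. The winner has at most $k$ fans, and none if $y>1/2$. It thus suffices to show the following for all $F\subseteq N$ with $|F|\le k$ and all $x\in[1/n,1]$: at least $x2^{n-|F|}/3$ large coalitions avoid $F$ and have score above $1-x$.

Since $k=o(\sqrt n)$, the number of large coalitions avoiding $F$ is $(1/2-o(1))2^{n-|F|}$, uniformly in $F$. Fix $F$ and a multiple $x\ge 1/n$ of $n^{-2}$. By the Chernoff bound, the required count is at least $0.4\,x2^{n-|F|}$, except with probability $\exp(-\Omega(2^n/n^2))$. Take a union bound over the at most $n^22^n$ pairs $(F,x)$. For a general $x$, rounding down to a multiple of $n^{-2}$ loses at most a factor $1-1/n$. ∎

**Lemma 5.5.** *Condition on the profile lying in a given cell of positive probability, and let $m=|M|$. Then:*

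*(a) $\Pr[y\le1-x]\ge(1-x)^m$ for all $x\in[0,1]$;*

*(b) if $m\ge3$, then $\Pr[y\le1/2]\ge\min\{1/2,\ km/(4n)\}$.*

*Proof.* An agent's ranking depends only on the labels of the coalitions containing her. By Theorem 5.3(i), membership in the cell depends only on the rankings of agents who belong to no coalition of $M$. So the conditioning does not affect the joint distribution of the labels of $M$.

All $m$ scores are at most $1-x$ with probability $(1-x)^m$, which gives (a).

For (b), the dictator is a fan of each coalition of $M$ independently with probability $k/(2n)$. If she is a fan of at least one, the winner is such a coalition, and so $y\le1/2$. This has probability at least $1-e^{-km/(2n)}\ge\min\{1/2,km/(4n)\}$. ∎

*Proof of Theorem 5.1.*

(i) Apply Proposition 5.2(b) with $\lambda=1$. For $\varepsilon,\delta\le1/100$ we have
$$\frac{16m\ln(4/\varepsilon)}{\delta}\le\frac{144\ln(4/\varepsilon)\ln(2/\delta)}{\varepsilon\delta}\le256\,n^*(\varepsilon,\delta).$$

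(ii) If $\varepsilon$ or $\delta$ is below $1/n$, raise it to $1/n$. This weakens the guarantee to be refuted. The hypothesis still holds, since then $n^*\ge100\ln(100)\,n\ln n\geq 128n$. We may thus assume that $\varepsilon,\delta\ge1/n$. Set
$$k=\Big\lfloor\log_2\frac1{6\varepsilon}\Big\rfloor,\qquad m_0=\frac{\ln(1/(2\delta))}{4\varepsilon}\ge3.$$
We have $k\ge\frac12\ln(1/\varepsilon)$ and $\ln(1/(2\delta))\ge\frac12\ln(1/\delta)$. The hypothesis therefore gives $km_0/(4n)\ge2\delta$.

Consider a cell with $m\le m_0$. By Lemma 5.5(a),
$$\Pr[y\le1-3\varepsilon]\ge(1-3\varepsilon)^m\ge e^{-4\varepsilon m_0}=2\delta.$$
In a cell with $m>m_0$, Lemma 5.5(b) gives the same lower bound $2\delta$. Outside all cells, $y=0$. Hence $\Pr[y\le1-3\varepsilon]\ge2\delta$ unconditionally.

On the event of Lemma 5.4, $y\le1-3\varepsilon$ implies $\beta\ge\varepsilon$. Every deterministic GSP mechanism thus fails on the random game with probability at least $2\delta-2^{-n}>\delta$. By averaging, any distribution over such mechanisms fails with probability greater than $\delta$ on some fixed game.

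(iii) The upper bound is Proposition 5.2(a) with $m=\lceil\sqrt n\,\rceil$.

For the lower bound, take $k=1$. On the event of Lemma 5.4, we have $\beta\ge(1-y-1/n)/12$. In a cell with $m\le\sqrt n$, integrating Lemma 5.5(a) gives $\mathbb E[1-y]\ge1/(m+1)\ge1/(2\sqrt n)$. In a cell with $m>\sqrt n$, Lemma 5.5(b) gives $\mathbb E[1-y]\ge1/(8\sqrt n)$. Outside all cells, $1-y=1$. Hence
$$\mathbb E[\beta]\ge\frac1{96\sqrt n}-O\Big(\frac1n\Big)$$
for every deterministic GSP mechanism, and we conclude by averaging as before. ∎

## 6 Anonymous Hedonic Games

The lower bound above uses the fact that an agent knows nothing about the coalitions that exclude her. In anonymous HGs, a random set of excluded agents is informative about everyone else, because all agents rank the same sizes. This allows a much stronger guarantee.

**Theorem 6.1.**

*(i) For anonymous HGs, there is a polynomial-time, universally GSP and IR mechanism with the following guarantee. With probability $1-2^{-\Omega(n^{1/3})}$, its outcome satisfies $\beta_{\mathcal D}\le\lambda\,2^{-\Omega(n^{1/3})}$ for every $\lambda$-bounded distribution $\mathcal D$. The implicit constants are absolute.*

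*(ii) There are anonymous HGs in which every partition has $\beta\ge2^{-O(n^{1/3})}$.*

### 6.1 Computing an individually rational partition truthfully

Assume that $n$ is large. Let $t=\lfloor n^{1/3}/500\rfloor$ and $J=\{s\in[n]:|s-n/2|\le n^{2/3}\}$. Agent $i$ *rejects* size $s$ if $v_i(s)<v_i(1)$, and *accepts* it otherwise. All ties are broken in a fixed order.

> **Mechanism 2: Choosing a size through advisors**
>
> 1. Independently, place each agent in the set $A$ of advisors with probability $1/10$, in the priority set $P$ with probability $1/10$, and in neither otherwise.
> 2. Let $J'$ be the set of sizes in $J$ rejected by fewer than $7t$ advisors. If $J'=\emptyset$, return all singletons.
> 3. Each advisor votes for her favorite size in $J'$. Let $s^*$ be a size with the most votes.
> 4. If at least $s^*$ non-advisors accept $s^*$, form a coalition of the first $s^*$ of them, taking the members of $P$ first.
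> 5. Leave all remaining agents in singletons.

*Proof of Theorem 6.1(i).* The mechanism is IR and runs in polynomial time by construction.

*Incentives.* Fix $A$ and $P$, and suppose that all members of some group gain by misreporting. Advisors are always alone, so the group contains none, and $J'$ and $s^*$ are unchanged. By IR, each member must be alone under truthful reports and strictly prefer size $s^*$. She thus accepts $s^*$ when truthful, and must still accept it in order to gain. No answer used in step 4 changes, so the outcome is the same, a contradiction.

*Concentration.* Consider the following sets $X$, of which there are at most $3n^2$:

* the set $N$;
* for each $s$, the set of agents rejecting $s$;
* for each pair $s,s'$, the set $\{i:v_i(s)\ge v_i(s')\}$.

For $Z\in\{A,P\}$, the variable $|X\cap Z|$ is binomial with mean $\mu=|X|/10$. By Bernstein's inequality, it deviates from $\mu$ by more than $a=\mu/2+t$ with probability at most $2\exp(-a^2/(2\mu+2a/3))\le2e^{-t/5}$. So, with probability at least $1-12n^2e^{-t/5}$, all these sets satisfy
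$$\frac{|X|}{20}-t\le|X\cap Z|\le\frac{3|X|}{20}+t.\tag{3}$$

*Stability.* Assume (3), and let $\pi$ be the outcome. We claim that for every $s\in J$, at least $t$ agents satisfy $v_i(\pi)\ge v_i(s)$. For $s\notin J'$, the advisors who reject $s$ suffice.

Let $s\in J'$. By (3), at most $160t$ agents reject $s^*$. Hence at least $17n/20-161t\ge s^*$ non-advisors accept it, and the coalition is formed. Since $|P|\le3n/20+t\le s^*$, every $i\in P$ receives utility $\max\{v_i(1),v_i(s^*)\}$.

Moreover, $|A|\ge n/21$ and $|J|\le3n^{2/3}$, so $s^*$ receives at least $n^{1/3}/63\ge7t$ votes. All these voters lie in $X=\{i:v_i(s^*)\ge v_i(s)\}$. By (3), we get $|X|\ge40t$ and then $|X\cap P|\ge t$. This proves the claim.

A blocking coalition of size $s\in J$ must avoid the $t$ agents given by the claim. Bounding the sizes outside $J$ by Hoeffding's inequality, we obtain
$$\beta_{\mathcal D}(\pi)\le\lambda\big(n2^{-t}+2e^{-2n^{1/3}}\big).\qquad∎$$

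### 6.2 Optimality of the cube root

*Proof of Theorem 6.1(ii).* We place a Condorcet cycle on the sizes just above $n/2$. Let $K=\lceil n^{2/3}\rceil$ and $s_j=\lfloor n/2\rfloor+j$ for $j\in[K]$, with indices read modulo $K$. Split $N$ into groups $N_1,\dots,N_K$ of at most $\lceil n/K\rceil$ agents each. The agents of $N_j$ rank
$$s_j\succ s_{j-1}\succ\dots\succ s_{j-K+1},$$
followed by all other sizes. Every agent outside $N_j$ thus prefers $s_{j+1}$ to $s_j$.

A partition has at most one part whose size is among $s_1,\dots,s_K$. Let $s_j$ be that size, or take any $j$ if there is no such part. Then every coalition of size $s_{j+1}$ that avoids $N_j$ blocks.

We have $|N_j|=O(n^{1/3})$, and $s_{j+1}$ is within $O(n^{2/3})$ of $(n-|N_j|)/2$. By Stirling's formula,
$$\beta\ge2^{-n}\binom{n-|N_j|}{s_{j+1}}\ge2^{-O(n^{1/3})}.\qquad∎$$

## 7 Conclusions and Future Work

Fractional core stability is compatible with group-strategyproofness in every Hedonic Game, provided that the mechanism is randomized and is not required to be individually rational. A sampled dictatorship achieves the optimal trade-off between error, confidence and number of agents, up to constant factors. In anonymous HGs, neither group-strategyproofness nor individual rationality changes the order of the optimal exponent.

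**Limitations.** The lower bounds of Theorem 5.1 require resistance to pairs of agents. We have not proved them for lotteries over mechanisms that are only SP, and for those, alternative (b) of Lemma 4.2 does occur. To see this, take large coalitions $B,C,D$ and agents $i\in(B\cap C)\setminus D$ and $j\in(B\cap D)\setminus C$. Let $i$ request $C$ if she prefers it to $B$, and let $j$ do likewise with $D$. Form $B$ if there is no request, the requested coalition if there is one, and no coalition if there are two, leaving everyone else alone. This mechanism is SP but not GSP.

**Future directions.** The main open question is whether lotteries over such mechanisms can beat $n^{-1/2}$. The exact constant in Proposition 4.3 is also open. Finally, it would be interesting to know whether simple fractional HGs, the other class studied in [5], admit truthful mechanisms with a superpolynomially small blocking fraction.
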